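\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\eps}{\varepsilon}

\title{Exact stability criteria for marginal game-theoretic feature explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal game values, including the interventional Shapley value, can give very different attributions to two models whose predictions almost coincide on the data. Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan found one sufficient condition for these attributions to be Lipschitz in the data norm $L^2(P_X)$, and another for them not to be. This article closes the gap between the two. For every linear game value and every distribution of the predictors, we give necessary and sufficient conditions for the marginal operator to be well-defined and to be bounded, with two-sided norm estimates whose constants are optimal. For values with non-negative weights, the boundedness criterion is that certain conditional $\chi^2$-divergences are essentially bounded. The same divergences determine the distance between the marginal and conditional Shapley operators, up to factors depending only on the number of features. We deduce exact conditions under which grouping the features restores stability.
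\end{abstract}

{\footnotesize {\bf keywords}: ML interpretability, explanation operator, Shapley value, Radon--Nikodym derivative, $\chi^2$-divergence.}

\section{Introduction}

Predictions of machine learning (ML) models in lending and medicine often have to come with an account of the features that produced them. Such models are retrained regularly, and one dataset usually supports many models of nearly equal accuracy \cite{Breiman}. It is therefore important to know when models with close predictions receive close explanations.

A standard way to explain a model $f$ of predictors $X=(X_1,\dots,X_n)$ is to apply a game value, such as the Shapley value \cite{Shapley,LL}, to the conditional or the marginal game
\[
v^{\CE}(S)=\E[f(X)\mid X_S],\qquad v^{\ME}(S)=\E[f(x_S,X_{-S})]\big|_{x_S=X_S},\qquad S\subseteq N=\{1,\dots,n\}.
\]
Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan \cite{MKFR} treat the resulting attributions as linear operators acting on $f$. The conditional operator is always bounded on $L^2(P_X)$. The marginal one may be unbounded, and may even depend on the values of $f$ on a $P_X$-null set.

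Their main stability result, \cite[Theorem 3.4]{MKFR}, concerns values of the form
\begin{equation}\label{marginalist}
h_i[v]=\sum_{S\subseteq N\setminus\{i\}}w(S)\big(v(S\cup\{i\})-v(S)\big),
\end{equation}
and assumes that all derivatives $r_S=d(P_{X_S}\otimes P_{X_{-S}})/dP_X$ exist. If
\begin{equation}\tag{BG}\label{BG}
\eps:=\max_{S}\|r_S-1\|_{L^\infty(P_X)}<\infty,
\end{equation}
then $f\mapsto h_i[v^{\ME}]$ has norm at most $(1+2\eps)\sum_S|w(S)|$. Under a positivity assumption on the weights, the operator is unbounded if, for some $j\ne i$,
\begin{equation}\tag{UO}\label{UO}
\sup_{A,B}\frac{\PP(X_i\in A)\,\PP(X_j\in B)^2}{\PP(X_i\in A,\,X_j\in B)}=\infty,
\end{equation}
where the supremum is over Borel sets with a positive denominator. Three issues remain.

\begin{itemize}
\item[$(i)$] Some distributions satisfy neither \eqref{BG} nor \eqref{UO}, and both stability and instability occur among them (Example \ref{ex:gap}).
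\item[$(ii)$] A game value is a signed combination of up to $2^n$ operators, whose unbounded or ill-defined parts might cancel. When the $r_S$ do not all exist, \cite[Theorem 3.3]{MKFR} reduces well-posedness to an inclusion of kernels, but does not determine the distributions for which it holds.
\item[$(iii)$] The estimates in \cite{MKFR} for the Lipschitz constant, and for the distance to the conditional operator, have no matching lower bounds. They do not identify the measure of dependence that governs stability.
\end{itemize}

We resolve these issues without assumptions on the distribution of $X$.

\medskip
\noindent{\bf Summary of key technical results}
\begin{itemize}
\item For every linear game value, with coefficients of any sign, Theorem \ref{thm:general} characterizes well-posedness and boundedness. It bounds the norm from both sides with optimal constants.

\item For non-negative weights, the attribution of a non-constant feature is bounded if and only if $r_S$ exists and $\E[r_S^2\mid X_S]$ is essentially bounded for each coalition $S$ in its formula (Theorem \ref{thm:positive}). Thus the Shapley value of one non-constant feature is stable exactly when those of all features are. We also replace the factor $1+2\eps$ by $\sqrt{1+4\min(\eps,\eps^2)}$, which has the correct order for both small and large $\eps$.

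\item For the vector of Shapley values, Theorem \ref{thm:shapley} finds the optimal coefficient with which each coalition enters the Lipschitz constant. Theorem \ref{thm:distance} estimates the distance to the conditional operator from both sides, including under weak dependence.

\item Corollary \ref{cor:groups} gives exact criteria for quotient and Owen explainers. It also shows that summing Shapley values over an independent group does not restore stability.
\end{itemize}

\noindent{\bf Structure of the paper.} Notation and earlier work are reviewed in \S\ref{sec:prelim}. The main theorems and examples appear in \S\ref{sec:main}, and group explainers in \S\ref{sec:groups}. After the conclusion in \S\ref{sec:conclusion}, the appendix gives the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}

Let $X$ be any random vector in $\R^n$, $n\ge2$, with law $P=P_X$. We abbreviate $N\setminus S$, $S\cup\{i\}$ and $N\setminus\{i\}$ to $-S$, $S\cup i$ and $-i$. The norms of $L^2(P)$ and $L^\infty(P)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and a function $g$ is identified with the random variable $g(X)$. Conditional probabilities and expectations are computed from fixed regular conditional distributions.

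Put $Q_S=P_{X_S}\otimes P_{X_{-S}}$, with $Q_\varnothing=Q_N=P$, and $\tilde P=2^{-n}\sum_SQ_S$. We do not assume $Q_S\ll P$. From now on, $r_S$ is the density of the absolutely continuous part of $Q_S$ with respect to $P$. The marginal and conditional games correspond to the operators
\[
T_Sf(x)=\int f(x_S,y_{-S})\,P(dy),\qquad E_Sf(x)=\E[f(X)\mid X_S=x_S].
\]

\begin{definition}[\bf dependence coefficients]
If $Q_S\ll P$, set
\[
\kappa_S=\|E_S[r_S^2]\|_\infty^{1/2},\qquad \chi_S=\|E_S[(r_S-1)^2]\|_\infty^{1/2}.
\]
Otherwise set $\kappa_S=\chi_S=\infty$.
\end{definition}

When $Q_S\ll P$ we have $E_Sr_S=1$, so $\kappa_S^2=1+\chi_S^2$. The number $\chi_S^2$ is the essential supremum over $x_S$ of the divergence $\chi^2(P_{X_{-S}}\,\|\,P_{X_{-S}|X_S=x_S})$. It vanishes exactly when $X_S$ and $X_{-S}$ are independent. Since $E_S[(r_S-1)^2]=E_S[r_S(r_S-1)]$, the hypotheses of \eqref{BG} imply
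\begin{equation}\label{chieps}
\chi_S^2\le\min(\eps,\eps^2).
\end{equation}

\subsection{Game values and explanation operators}

Each component of a linear game value, with or without a coalition structure, is a linear form $\sum_S\gamma(S)v(S)$ with real coefficients. Its marginal operator is
\begin{equation}\label{L}
L=\sum_{S\subseteq N}\gamma(S)T_S .
\end{equation}

Let $K$ be a linear operator on bounded Borel functions. We call $K$ \emph{well-posed} if $f=0$ $P$-a.e.\ implies $Kf=0$ $P$-a.e. We write $\|K\|$ for the least $C$ such that $\|Kf\|\le C\|f\|$ for all bounded Borel $f$, and $\|K\|=\infty$ if there is none. The operator is \emph{bounded} if $\|K\|<\infty$, which implies that it is well-posed.

In \cite{MKFR} these notions are defined on the space $H_X$ of models in $L^2(\tilde P)$, equipped with the norm of $L^2(P)$. The definitions agree. Indeed, $L:L^2(\tilde P)\to L^2(P)$ is continuous by Jensen's inequality, and the truncations of $f\in L^2(\tilde P)$ converge to $f$ in both norms.

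The Shapley value $\varphi_i$ is \eqref{marginalist} with $w(S)=\frac1n\binom{n-1}{|S|}^{-1}$. Equivalently, it is the expected marginal contribution of $i$ when the players arrive in a uniformly random order \cite{Shapley}. Its marginal and conditional operators are denoted by $\Phi_i$ and $\Phi_i^{\CE}$. For $\Phi=(\Phi_i)_{i\in N}$ we use $\|\Phi f\|^2=\sum_i\|\Phi_if\|^2$, and likewise for $\Phi^{\CE}$. By \cite[Corollary 3.2$(ii)$]{MKFR},
\begin{equation}\label{condbound}
\|\Phi^{\CE}\|\le1 .
\end{equation}

\subsection{Relevant works on stability}

The closest work is \cite{MKFR}. Besides the results quoted above, its Lemma 3.2 shows that all the $T_S$ are well-posed if and only if $\tilde P\ll P$. Its Lemma 3.4 gives separate sufficient conditions for a single $T_S$ to be bounded or unbounded.

The sensitivity of marginal Shapley values to changes of the model away from the data is studied in \cite{Slack,Yeh}. Lin, Covert and Lee \cite{LCL} prove upper bounds for model perturbations measured in the uniform norm. Whitehouse, Sawarni and Syrgkanis \cite{WSS} use boundedness or moments of $r_S$ as sufficient conditions in statistical inference, and the adjoint of $\Phi_i$ appears in their debiasing term. Bhattacharjee, Frohnapfel and von Luxburg \cite{BFL} write $\Phi_i$ as a difference of two positive operators and determine its kernel on the product of the marginal supports. We know of no earlier necessary and sufficient condition for boundedness on $L^2(P)$.

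Several of our tools are classical. The norm of a single weighted conditional expectation $f\mapsto E_S[uf]$ is known; see \cite[Theorem 3.1]{Estaremi}. Averaging over random signs to extract a block diagonal is the pinching argument of matrix analysis \cite{Bhatia}. Random bipartitions are a standard decoupling device \cite{BT}, and freezing coordinates at fixed values is the anchored decomposition \cite{KSWW}. We use these tools to control cancellation between coalitions.

\section{Stability of marginal game operators}\label{sec:main}

\subsection{Arbitrary linear game values}

If the predictors have atoms, different coalitions can evaluate the model at the same point. The next definition collects their coefficients.

\begin{definition}[\bf effective coefficients]
For $L$ as in \eqref{L}, $S\subseteq N$ and $z\in\R^n$, let
\begin{align*}
\Gamma_S(z)&=\sum_{U\subseteq S}\gamma(U)\,\PP\big(X_{S\setminus U}=z_{S\setminus U}\mid X_{-S}=z_{-S}\big),\\
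d_S(z)&=\PP\big(X_j\ne z_j\text{ for all }j\notin S\mid X_S=z_S\big),
\end{align*}
where an empty requirement has probability one. The effective coefficient of $S$ is $c_S=\Gamma_S\sqrt{d_S}$.
\end{definition}

These are bounded Borel functions. Changing the regular conditional distributions alters them only on a set that is null for both $P$ and $Q_S$.

\begin{theorem}[\bf characterization]\label{thm:general}
Let $X$ be arbitrary and let $L$ be as in \eqref{L}.
\begin{itemize}
\item[$(i)$] $L$ is well-posed if and only if $|c_S|\,Q_S\ll P$ for every $S\subseteq N$.
\item[$(ii)$] Suppose that $L$ is well-posed, and let $\Lambda_S=\|E_S[c_S^2r_S^2]\|_\infty^{1/2}$. Then
\begin{equation}\label{twosided}
\max_{S\subseteq N}2^{|S|-n}\Lambda_S\le\|L\|\le\sum_{S\subseteq N}\Lambda_S .
\end{equation}
In particular, $L$ is bounded if and only if every $\Lambda_S$ is finite.
\item[$(iii)$] If no $X_j$ has an atom, then $c_S=\gamma(S)$ $Q_S$-a.e. In this case $L$ is well-posed if and only if $Q_S\ll P$ whenever $\gamma(S)\neq0$, and bounded if and only if $\kappa_S<\infty$ whenever $\gamma(S)\ne0$.
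\item[$(iv)$] None of the factors $2^{|S|-n}$ in \eqref{twosided} can be increased, and the upper bound is attained.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The following example shows that cancellation does occur, so $c_S$ cannot in general be replaced by $\gamma(S)$.

\begin{example}\label{ex:cancel}
Let $X$ be uniform on the standard basis of $\R^3$, and take $w(S)=(-1)^{|S|}$ in \eqref{marginalist}. Then $L=-\sum_U(-1)^{|U|}T_U$. Any two points $x,y$ of the support agree in some coordinate, so $\sum_U(-1)^{|U|}f(x_U,y_{-U})=0$. Hence $\|L\|=0$. Yet every $T_S$ with $\varnothing\ne S\subsetneq N$ is ill-posed, because $Q_S$ charges the origin.
\end{example}

\subsection{Game values with non-negative weights}

For non-negative weights, the simple criterion of Theorem \ref{thm:general}$(iii)$ holds even in the presence of atoms. Fix $i\in N$ and consider
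\begin{equation}\label{Lw}
L=\sum_{S\subseteq -i}w(S)\,(T_{S\cup i}-T_S).
\end{equation}
The weights may depend on $i$ and on a coalition structure. If $X_i$ is almost surely constant then $\|L\|=0$, so this case is excluded from the criterion.

\begin{theorem}[\bf well-posedness and boundedness]\label{thm:positive}
Let $L$ be as in \eqref{Lw}. In $(i)$ and $(ii)$, suppose that $w\ge0$ and that $X_i$ is not almost surely constant.
\begin{itemize}
\item[$(i)$] $L$ is well-posed if and only if $Q_S\ll P$ and $Q_{S\cup i}\ll P$ whenever $w(S)>0$.
\item[$(ii)$] $L$ is bounded if and only if $\kappa_S<\infty$ and $\kappa_{S\cup i}<\infty$ whenever $w(S)>0$.
\item[$(iii)$] For arbitrary real weights,
\[
\|L\|\le\sum_{S:\,w(S)\neq0}|w(S)|\sqrt{1+(\chi_S+\chi_{S\cup i})^2}.
\]
In particular, if $\tilde P\ll P$ and \eqref{BG} holds, then $\|L\|\le\sqrt{1+4\min(\eps,\eps^2)}\,\sum_S|w(S)|$.
\end{itemize}
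\end{theorem}
\begin{proof}
See Appendix \ref{app:positive}.
\end{proof}

All weights of the Shapley and Banzhaf values are positive. For these values, the attribution of any one non-constant feature is therefore well-posed if and only if $\tilde P\ll P$, and bounded if and only if $\max_S\kappa_S<\infty$. This applies even to a feature that is independent of all the others.

\begin{example}\label{ex:gap}
For $0<a\le1$, let $u$ be the $1$-periodic function equal to $(1+a)(2|t|)^a$ on $[-\frac12,\frac12]$. Let $(X_1,X_2)$ have density $u(x_1-x_2)$ on $[0,1]^2$. Both marginals are uniform, and $r_{\{1\}}=r_{\{2\}}=1/u(x_1-x_2)$ is unbounded, so \eqref{BG} fails. Among sets of a given length, an interval centered at $0$ minimizes the integral of $u$. This gives $P(A\times B)\ge|A|\,|B|^{1+a}\ge|A|\,|B|^2$ for $A,B\subseteq[0,1]$. By this and symmetry, \eqref{UO} fails too. On the other hand,
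\[
\kappa_{\{1\}}^2=\kappa_{\{2\}}^2=\int_0^1\frac{dt}{u(t)}=\frac1{1-a^2}.
\]
Thus the marginal Shapley operator is bounded for $a<1$ and unbounded for $a=1$.
\end{example}

\begin{example}
Let $P(\{x\})=(1+tx_1x_2)/4$ on $\{-1,1\}^2$, with $0<t<1$, so that $\eps=t/(1-t)$. For $f=x_1-tx_2$ we have $\Phi_1f=x_1$ and $\|f\|^2=1-t^2$. Hence
\[
\|\Phi_1\|^2\ge1+\frac{\eps^2}{1+2\eps}\ge1+\tfrac13\min(\eps,\eps^2).
\]
The term $\min(\eps,\eps^2)$ in Theorem \ref{thm:positive}$(iii)$ thus has the optimal order for every $\eps>0$.
\end{example}

\subsection{Sharp bounds for the Shapley operator}

For $0<s<n$, put
\[
a_s=\binom ns^{-1}\sqrt{\frac{n}{s(n-s)}}.
\]
In this subsection, sums and maxima run over $\varnothing\ne S\subsetneq N$, and both sides of an inequality may be infinite.

\begin{theorem}[\bf Lipschitz constant]\label{thm:shapley}
For every distribution of $X$,
\begin{equation}\label{shapbounds}
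\max_S a_{|S|}\kappa_S-1\le\|\Phi\|\le1+\sum_Sa_{|S|}\chi_S .
\end{equation}
The coefficient $a_{|S|}$ is optimal in both inequalities. More precisely, for each $S$ there is a sequence of distributions on $\{0,1\}^n$ along which $\kappa_S\to\infty$, $\kappa_U/\kappa_S\to0$ for all $U\ne S$, and $\|\Phi\|/\kappa_S\to a_{|S|}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:shapley}.
\end{proof}

The lower bound in \eqref{shapbounds} is useful under strong dependence. The next theorem has no additive error, so it also covers nearly independent predictors. For the Shapley value it supplies a converse to the approximation result \cite[Proposition 3.1]{MKFR}, once $\eps$ is replaced by $\max_S\chi_S$. By Example \ref{ex:gap}, no converse holds with $\eps$ itself.

\begin{theorem}[\bf approximation]\label{thm:distance}
There is a constant $C_n$, depending only on $n$, such that for every distribution of $X$,
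\[
\frac1{C_n}\max_S\chi_S\le\|\Phi-\Phi^{\CE}\|\le\sum_Sa_{|S|}\chi_S .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:distance}.
\end{proof}

\begin{remark}
We have not optimized $C_n$. The distributions in Theorem \ref{thm:shapley} show that $C_n\ge1/a_{\lfloor n/2\rfloor}$, so it must grow at least exponentially in $n$.
\end{remark}

\section{Group explainers with coalition structures}\label{sec:groups}

Let $\{G_1,\dots,G_m\}$ be a partition of $N$, with $m\ge2$. Three kinds of group explainers are considered in \cite{MKFR}. A quotient explainer treats each group as one player. The Owen value \cite{Owen} of $i\in G_j$ has the form \eqref{marginalist}; its weights are positive on the sets $U\cup R$, where $U$ is a union of groups other than $G_j$ and $R\subseteq G_j\setminus\{i\}$, and zero elsewhere. The trivial explainer of a group $G$ is $\Phi_G=\sum_{i\in G}\Phi_i$.

\begin{corollary}[\bf effect of grouping]\label{cor:groups}
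Let $X$ be arbitrary.
\begin{itemize}
\item[$(i)$] The marginal quotient Shapley operator of a non-constant group is bounded if and only if $\kappa_U<\infty$ for every union $U$ of groups. The distance between the full marginal and conditional quotient Shapley operators is comparable to the maximum of $\chi_U$ over these unions, with constants depending only on $m$.
\item[$(ii)$] The marginal Owen operator of a non-constant feature $i\in G_j$ is bounded if and only if $\kappa_{U\cup R}<\infty$ for every union $U$ of other groups and every $R\subseteq G_j$.
\item[$(iii)$] If $X_G$ and $X_{-G}$ are independent and both non-constant, then $\Phi_G$ is bounded if and only if $\Phi$ is bounded.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app:groups}.
\end{proof}

For independent groups, the quotient explainer is always bounded \cite[Proposition 4.2]{MKFR}. By $(iii)$, the trivial explainer of a group inherits instability from inside every group, including the other ones.

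\section{Conclusion}\label{sec:conclusion}

We characterized the distributions for which a marginal linear game value is well-posed, and those for which it is stable, in the data norm. For values with non-negative weights, stability is governed by the conditional second moments of the derivatives $r_S$, and cancellation between coalitions cannot remove an instability. The same moments determine, up to factors depending on $n$, how far marginal Shapley values are from conditional ones. This identifies $\max_U\chi_U$, taken over unions of groups, as the quantity that a grouping must make small in order to bring the two quotient explanations together.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:single}
Let $c$ be a bounded Borel function and $Mf=T_S(cf)$. Then $M$ is well-posed if and only if $|c|Q_S\ll P$. In that case $Mf=E_S[cr_Sf]$ a.e.\ and $\|M\|^2=\|E_S[c^2r_S^2]\|_\infty$. Moreover, $\|T_S\|=\kappa_S$ and $\|T_S-E_S\|=\chi_S$.
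\end{lemma}
\begin{proof}
For bounded $g$ depending only on $x_S$, Fubini's theorem gives $\int gMf\,dP=\int gcf\,dQ_S$. If $M$ is well-posed and $P(Z)=0$, take $g=1$ and $f=\operatorname{sgn}(c)\1_Z$ to get $\int_Z|c|\,dQ_S=0$. Conversely, if $|c|Q_S\ll P$ then $cQ_S=cr_SP$. The same identity then gives $Mf=E_S[cr_Sf]$, so $M$ is well-posed.

The remaining claims follow from the known formula $\|K\|^2=\|E_S[u^2]\|_\infty$ for $Kf=E_S[uf]$ with $u\in L^1(P)$, whose proof we recall. Conditional Cauchy--Schwarz gives ``$\le$''. For the converse, let $k_t=E_S[u^2\1_{\{|u|\le t\}}]$ and test on $f=u\1_{\{|u|\le t\}}\1_F$, where $F$ depends only on $x_S$. This gives $\int_Fk_t^2\,dP\le\|K\|^2\int_Fk_t\,dP$ for all such $F$. Hence $k_t\le\|K\|^2$ a.e., and we let $t\to\infty$.
\end{proof}

Fix finite Borel partitions $\mathcal D_1,\mathcal D_2,\dots$ of $\R$, each refining the previous one, that eventually separate any two points. For $L$ as in \eqref{L}, define
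\begin{equation}\label{pinch}
L^{[S]}f(x)=\sum_{U\subseteq N}\gamma(U)\int f(x_U,y_{-U})\,\1_{\{y_{S\setminus U}=x_{S\setminus U}\}}\,P(dy).
\end{equation}
This operator keeps the evaluations of $f$ at those points that agree with $x$ on $S$.

\begin{lemma}[\bf pinching]\label{lem:pinch}
If $L$ is well-posed, so is $L^{[S]}$. Moreover, $\|L^{[S]}\|\le\|L\|$.
\end{lemma}
\begin{proof}
Partition $\R^S$ into products of cells of $\mathcal D_k$, and give these products independent uniform signs. Let $\sigma(x)$ be the sign of the product containing $x_S$. The average of $\sigma(x)\sigma(z)$ over the signs is $1$ if $x_S$ and $z_S$ lie in the same product, and $0$ otherwise. It tends to $\1_{\{x_S=z_S\}}$ as $k\to\infty$. By dominated convergence, the finite averages $\E_\sigma[\sigma L(\sigma f)]$ converge to $L^{[S]}f$ pointwise and boundedly, hence in $L^2(P)$. Both claims follow because $|\sigma|=1$.
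\end{proof}

\subsection{Proof of Theorem \ref{thm:general} (characterization)}\label{app:general}

\begin{proof}
\emph{Step 1: decomposition.} Let $\theta_S(x,y)=\prod_{j\notin S}\1_{\{x_j\ne y_j\}}$. The point $(x_U,y_{-U})$ agrees with $x$ exactly on $S$ if and only if $U\subseteq S$, $y_{S\setminus U}=x_{S\setminus U}$ and $\theta_S(x,y)=1$. The point then equals $(x_S,y_{-S})$. Collecting these contributions to $Lf(x)$ and conditioning on $y_{-S}$, we obtain
\[
L_Sf(x):=\int(\Gamma_Sf)(x_S,y_{-S})\,\theta_S(x,y)\,P(dy).
\]
By construction and inclusion--exclusion,
\begin{equation}\label{decomp}
L=\sum_SL_S,\qquad L^{[S]}=\sum_{V\supseteq S}L_V,\qquad L_S=\sum_{V\supseteq S}(-1)^{|V\setminus S|}L^{[V]}.
\end{equation}
The integral of $\theta_S(x,y)$ against the conditional law of $x_{-S}$ given $x_S$ is $d_S(x_S,y_{-S})$. Fubini's theorem and Minkowski's integral inequality therefore give, respectively,
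\begin{equation}\label{fibre}
E_SL_Sf=T_S(d_S\Gamma_Sf),\qquad \big(E_S[(L_Sf)^2]\big)^{1/2}\le T_S|c_Sf| .
\end{equation}

\emph{Step 2: well-posedness and the upper bound.} Suppose $L$ is well-posed. By Lemma \ref{lem:pinch} and \eqref{decomp}, so is each $L_S$. By \eqref{fibre} and Lemma \ref{lem:single}, $|d_S\Gamma_S|Q_S\ll P$. Since $d_S\Gamma_S$ and $c_S$ have the same zero set, $|c_S|Q_S\ll P$.

Conversely, suppose $|c_S|Q_S\ll P$ for all $S$. The inequality in \eqref{fibre} gives $\|L_Sf\|\le\|T_S(|c_S|\,|f|)\|$. By Lemma \ref{lem:single}, $L_S$ is well-posed and $\|L_S\|\le\Lambda_S$. Summing over $S$ proves $(i)$ and the upper bound in \eqref{twosided}.

\emph{Step 3: the lower bound.} Assume $\|L\|<\infty$ and fix $S$. Given Borel sets $B_j\subseteq\R$ for $j\notin S$, put
\[
O=\{z:z_j\in B_j\text{ for all }j\notin S\},\qquad O'=\{x:x_j\notin B_j\text{ for all }j\notin S\},\qquad b=E_S\1_{O'}.
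\]
A point of $O$ and a point of $O'$ differ in every coordinate outside $S$. Hence
\[
\1_{O'}L^{[S]}(\1_Of)=\1_{O'}L_S(\1_Of)=\1_{O'}T_S(\1_O\Gamma_Sf).
\]
Both $b$ and $T_S(\1_O\Gamma_Sf)$ depend only on $x_S$, so the right side has norm $\|T_S(\sqrt b\,\1_O\Gamma_Sf)\|$. By Lemma \ref{lem:pinch} this is at most $\|L\|\,\|f\|$. Lemma \ref{lem:single} now yields
\begin{equation}\label{rect}
E_S\big[b\,\1_O\,\Gamma_S^2r_S^2\big]\le\|L\|^2\quad\text{a.e.}
\end{equation}

Choose the $B_j$ independently at random, including each cell of $\mathcal D_k$ in $B_j$ independently with probability $\frac12$. The average of $\1_{O'}(x)\1_O(z)$ is $4^{|S|-n}$ if $x_j$ and $z_j$ lie in different cells for every $j\notin S$, and is $0$ otherwise. As $k\to\infty$ it increases to $4^{|S|-n}\theta_S(x,z)$. Thus the average of $b(z)\1_O(z)$ increases to $4^{|S|-n}d_S(z)$. Average \eqref{rect} over the finitely many choices for each $k$, and apply monotone convergence. The result is $4^{|S|-n}E_S[c_S^2r_S^2]\le\|L\|^2$ a.e., which completes $(ii)$.

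\emph{Step 4: atomless predictors and optimality.} Suppose no $X_j$ has an atom, and let $X'$ be an independent copy of $X$. For $U\subsetneq S$, the probability multiplying $\gamma(U)$ in $\Gamma_S$ has $Q_S$-integral $\PP(X_{S\setminus U}=X'_{S\setminus U})=0$. Similarly,
\[
\int(1-d_S)\,dQ_S=\PP(X_j=X_j'\text{ for some }j\notin S)=0.
\]
So $c_S=\gamma(S)$ $Q_S$-a.e. Since $r_SP\le Q_S$, also $c_Sr_S=\gamma(S)r_S$ $P$-a.e., and $(iii)$ follows.

Finally, let the predictors be atomless and independent. Then $T_S=E_S$ and $\Lambda_S=|\gamma(S)|$. The operator $\prod_{j\in N}(I-2E_{-j})$ is an isometry of the form \eqref{L}, with $\gamma(S)=(-2)^{n-|S|}$. It attains the lower bound for every $S$ at once. If instead $\gamma\ge0$, the model $f=1$ attains the upper bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:positive} (well-posedness and boundedness)}\label{app:positive}

\begin{proof}
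Sufficiency in $(i)$ and $(ii)$ follows from Lemma \ref{lem:single}. For necessity, write $L=L^+-L^-$, where $L^+=\sum_Sw(S)T_{S\cup i}$ and $L^-=\sum_Sw(S)T_S$. Since $|T_Uf|\le T_U|f|$, it suffices to test each $T_U$ on $f\ge0$.

As $X_i$ is not constant, there is a Borel set $B\subseteq\R^n$ that depends only on $x_i$ and satisfies $0<P(B)<1$. Fix $S$ with $w(S)>0$, and let $b=E_S\1_B$. Outside $B$ we have $L^+(\1_Bf)=0$, and hence $0\le w(S)T_S(\1_Bf)\le|L(\1_Bf)|$. Squaring and integrating over $B^c$ gives
\begin{equation}\label{cut}
w(S)^2\int(1-b)\,\big(T_S(\1_Bf)\big)^2dP\le\|L(\1_Bf)\|^2 .
\end{equation}
If $F$ depends only on $x_S$, then $T_S(\1_B\1_F)=P(B)\1_F$. Therefore
\begin{equation}\label{cut2}
w(S)^2P(B)^2\int_F(1-b)\,dP\le\|L(\1_B\1_F)\|^2,\qquad\text{while}\qquad\|\1_B\1_F\|^2=\int_Fb\,dP.
\end{equation}
Both displays also hold with $(B,b)$ replaced by $(B^c,1-b)$.

Suppose $L$ is well-posed. Taking $F=\{b=0\}$ in \eqref{cut2} gives $b>0$ a.e., and symmetrically $b<1$ a.e. If $f=0$ a.e., then \eqref{cut} and its counterpart give $T_S(\1_Bf)=T_S(\1_{B^c}f)=0$ a.e. Thus $T_S$ is well-posed.

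Suppose $L$ is bounded. Since $F$ is arbitrary, \eqref{cut2} gives $w(S)^2P(B)^2(1-b)\le\|L\|^2b$ a.e. Together with its counterpart, this yields $\beta\le b\le1-\beta$ a.e.\ for some $\beta>0$. Then \eqref{cut} and its counterpart give $\|T_S\|\le2\|L\|/(w(S)\sqrt\beta)$.

In either case $L^-$ has the property in question, and so does $L^+=L+L^-$. The inequality $0\le w(S)T_{S\cup i}f\le L^+f$ passes it to $T_{S\cup i}$. Lemma \ref{lem:single} completes $(i)$ and $(ii)$.

For $(iii)$, let $D=T_{S\cup i}-T_S$, and assume that $p=\chi_{S\cup i}$ and $q=\chi_S$ are finite. Since $Df$ depends only on $x_{S\cup i}$, its norm can be computed by pairing with functions $g$ of $x_{S\cup i}$ with $\|g\|=1$. Put $g_0=E_Sg$, $t=\|g_0\|$ and $\tau=\|g-g_0\|$, so that $t^2+\tau^2=1$. By Lemma \ref{lem:single}, $\langle Df,g\rangle=\langle f,g^*\rangle$, where
\[
g^*=r_{S\cup i}\,g-r_Sg_0=(g-g_0)+(r_{S\cup i}-1)g-(r_S-1)g_0 .
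\]
The first two terms on the right are orthogonal, because $E_{S\cup i}[r_{S\cup i}-1]=0$. Hence
\[
\|g^*\|^2\le\big(\sqrt{\tau^2+p^2}+qt\big)^2\le\tau^2+p^2+q^2t^2+2qt\tau+2pq\le1+(p+q)^2,
\]
where the last step uses $2qt\tau\le t^2+q^2\tau^2$. Summing over $S$ and applying \eqref{chieps} proves $(iii)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shapley} (Lipschitz constant)}\label{app:shapley}

\begin{proof}
\emph{Upper bound.} Let $0<s=|S|<n$. The coefficient of $v(S)$ in $\varphi_i[v]$ is $\frac1s\binom ns^{-1}$ for $i\in S$, and $-\frac1{n-s}\binom ns^{-1}$ for $i\notin S$. This vector of coefficients has Euclidean length $a_s$. Since $T_\varnothing=E_\varnothing$ and $T_N=E_N$, the triangle inequality and Lemma \ref{lem:single} give
\begin{equation}\label{distupper}
\|\Phi-\Phi^{\CE}\|\le\sum_{\varnothing\ne S\subsetneq N}a_{|S|}\chi_S .
\end{equation}
Now use \eqref{condbound}.

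\emph{Lower bound.} Fix $S$ and let $\Psi=\sum_{i\in S}\Phi_i-\frac sn\sum_{i\in N}\Phi_i$. By Lemma \ref{lem:pinch} and Cauchy--Schwarz,
\[
\|\Psi^{[S]}\|\le\|\Psi\|\le\sqrt{s(n-s)/n}\,\|\Phi\|.
\]
For bounded $f\ge0$ and $x,y\in\R^n$, define the non-negative game
\begin{equation}\label{game}
u(U)=f(x_U,y_{-U})\,\1_{\{y_{S\setminus U}=x_{S\setminus U}\}},\qquad U\subseteq N.
\end{equation}
By \eqref{pinch}, $\Phi_i^{[S]}f(x)=\int\varphi_i[u]\,P(dy)$.

All marginal contributions of a player $i\in S$ in this game are non-negative. Indeed, they vanish if $x_i=y_i$, and otherwise $u(U)=0$ whenever $i\notin U$. In a random order, the members of $S$ come first with probability $\binom ns^{-1}$, and their contributions then sum to $u(S)-u(\varnothing)$. Therefore
\begin{align*}
\sum_{i\in S}\varphi_i[u]-\frac sn\sum_{i\in N}\varphi_i[u]
&\ge\binom ns^{-1}\big(u(S)-u(\varnothing)\big)-\frac sn\big(u(N)-u(\varnothing)\big)\\
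&\ge\binom ns^{-1}f(x_S,y_{-S})-\frac snf(x),
\end{align*}
because $\frac sn\ge\binom ns^{-1}$. Integrating in $y$ gives $0\le\binom ns^{-1}T_Sf\le\Psi^{[S]}f+\frac snf$. Taking norms,
\[
a_s\kappa_S\le\|\Phi\|+\sqrt{\frac{s}{n(n-s)}}\le\|\Phi\|+1 .
\]

\emph{Optimality.} Let $e_V\in\{0,1\}^n$ be the indicator vector of $V$. Put mass $t$ at $e_N$, mass $\eta$ at $e_S$, and mass $\eta^2$ at each other point except $e_{-S}$, which receives the remainder. For $\varnothing\neq U\subsetneq N$,
\[
\kappa_U^2=\max_{x_U}\sum_{x_{-U}}\frac{\PP(X_U=x_U)\,\PP(X_{-U}=x_{-U})^2}{\PP(X=x)}.
\]
For fixed small $\eta$, it follows that $t\kappa_U^2\to p_Up_{-U}^2$ as $t\to0$. Here $p_U$ is the limiting probability that $X_j=1$ for all $j\in U$.

As $\eta\to0$, we have $p_S\sim\eta$ and $p_{-S}\to1$, while $p_U=O(\eta^2)$ if $U$ meets both $S$ and $-S$. If $U\notin\{S,-S\}$, then $U$ or $-U$ meets both. So $p_Sp_{-S}^2\sim\eta$, and $p_Up_{-U}^2=O(\eta^2)$ for all $U\ne S$. Letting $\eta\to0$, with $t$ sufficiently small in terms of $\eta$, gives $\kappa_S\to\infty$ and $\kappa_U/\kappa_S\to0$. Then \eqref{shapbounds} gives $\|\Phi\|/\kappa_S\to a_s$.
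\end{proof}

\subsection{Proof of Theorem \ref{thm:distance} (approximation)}\label{app:distance}

\begin{proof}
The upper bound is \eqref{distupper}. For the lower bound, assume that $\delta=\|\Phi-\Phi^{\CE}\|$ is finite. Throughout, $w$ denotes the Shapley weights, and $C$ denotes constants that depend only on $n$.

By \eqref{condbound} and Theorem \ref{thm:shapley}, $\chi_S\le\kappa_S\le C(1+\delta)$. It therefore suffices to treat $\delta\le\delta_0$, for a constant $\delta_0=\delta_0(n)\in(0,1]$ chosen below. In this range every $T_S$ extends to an operator on $L^2(P)$ of norm at most $C$.

\emph{Step 1: uniform control of conditional probabilities.} We claim that for disjoint $W,R\subseteq N$ and Borel sets $B_j\subseteq\R$,
\begin{equation}\label{mixing}
\Big|\PP\big(X_j\in B_j\text{ for all }j\in W\mid X_R\big)-\prod_{j\in W}\PP(X_j\in B_j)\Big|\le C\delta\quad\text{a.s.}
\end{equation}

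Fix $j$. The operator $\Phi_j$ annihilates functions of $x_{-j}$, so $\|\Phi_j^{\CE}E_{-j}\|\le\delta$. Both factors are self-adjoint, so $\|E_{-j}\Phi_j^{\CE}\|\le\delta$ as well. Consequently,
\begin{equation}\label{small}
\|E_R\Phi_j\|\le2\delta\qquad\text{for all }R\subseteq-j .
\end{equation}
Let $\phi(x)=\1_{B_j}(x_j)-\PP(X_j\in B_j)$ and $\psi_R=E_R\phi$. Since $\Phi_j\phi=\phi$, \eqref{small} gives $\|\psi_R\|\le2\delta$. We show that $\|\psi_R\|_\infty\le C\delta$ by induction on $|R|$, starting from $\psi_\varnothing=0$.

Let $g\ge0$ be a bounded function of $x_R$, and let $U\subseteq-j$. Then $T_{U\cup j}(\phi g)=\phi\,T_Ug$. Conditioning on $y_{R\setminus U}$ in the integral defining $T_U$ gives $T_U(\phi g)=T_U(\psi_{R\setminus U}\,g)$. Both $T_Ug$ and $T_U(\psi_{R\setminus U}\,g)$ depend only on $x_R$, so
\[
E_R\Phi_j(\phi g)=\psi_R\sum_{U\subseteq-j}w(U)T_Ug-\sum_{U\subseteq-j}w(U)T_U(\psi_{R\setminus U}\,g).
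\]
The first sum is at least $g/n$, by its term $U=-j$. Each term of the second sum has norm at most $C\delta\|g\|$. If $U\cap R\ne\varnothing$, this follows from the induction hypothesis. If $U\cap R=\varnothing$, then $T_U(\psi_Rg)$ is the constant $\int\psi_Rg\,dP$, and we use $\|\psi_R\|\le2\delta$. Together with \eqref{small}, this gives $\|\psi_Rg\|\le C\delta\|g\|$. Taking $g$ to be an arbitrary indicator completes the induction.

In particular, $\PP(X_j\in B_j\mid X_{-j})$ is uniformly within $C\delta$ of $\PP(X_j\in B_j)$. Removing the factors indexed by $j\in W$ one at a time, by conditioning on $X_{-j}$, proves \eqref{mixing}.

Choose $\delta_0$ so that the right side of \eqref{mixing} is at most $\beta:=3^{-n}/2$. If $\PP(X_j\in B_j)\ge\frac13$ for all $j\in W$, it follows that
\begin{equation}\label{positive}
\PP\big(X_j\in B_j\text{ for all }j\in W\mid X_R\big)\ge\beta\quad\text{a.s.}
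\end{equation}

\emph{Step 2: the inductive claim.} Let $J$ be the set of indices $j$ for which $X_j$ has an atom $\alpha_j$ of mass greater than $\frac23$. For $j\notin J$, the line splits into two Borel sets that each have $P_{X_j}$-mass at least $\frac13$. To see this, use an atom of mass at least $\frac13$ if there is one, and otherwise cut at the $\frac13$-quantile.

Write $\Delta_U=T_U-E_U$. We claim that whenever $S\subseteq V\subseteq N$ and $N\setminus V\subseteq J$,
\begin{equation}\label{claim}
\|\Delta_Sf\|\le C\delta\|f\|\qquad\text{for all bounded Borel $f$ depending only on $x_V$}.
\end{equation}
By Lemma \ref{lem:single}, the case $V=N$ proves the theorem. We use induction on $|V|+|S|$. If $S=V$ then $\Delta_Sf=0$, so assume $S\ne V$.

We first restrict the support of $f$. For $j\in J\cap(V\setminus S)$, let $f^j(x)=f(\alpha_j,x_{-j})$. By \eqref{positive},
\[
\|f\|^2\ge\int\1_{\{x_j=\alpha_j\}}(f^j)^2\,dP\ge\beta\|f^j\|^2 .
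\]
The induction hypothesis for $(V\setminus\{j\},S)$ applies to $f^j$. So we may replace $f$ by $f-f^j$, which vanishes on $\{x_j=\alpha_j\}$ and has norm at most $C\|f\|$. Do this for each $j\in J\cap(V\setminus S)$ in turn; each replacement preserves the vanishing already obtained. Then split $f$ according to the two-set partitions of the remaining coordinates in $V\setminus S$. This produces at most $2^n$ pieces, each of no larger norm.

It thus suffices to prove \eqref{claim} when there are Borel sets $B_j$, $j\in V\setminus S$, such that
\[
\PP(X_j\notin B_j)\ge\tfrac13,\qquad f(x)=0\ \text{ whenever $x_j\notin B_j$ for some $j\in V\setminus S$}.
\]

\emph{Step 3: isolating the coalition $S$.} Let
\[
O'=\{x:\ x_j\notin B_j\text{ for all }j\in V\setminus S,\ \ x_j=\alpha_j\text{ for all }j\notin V\}.
\]
If $U$ meets $V\setminus S$, then $T_Uf=E_Uf=0$ a.e.\ on $O'$.

Otherwise $U_0:=U\cap V$ is contained in $S$, and $T_Uf=T_{U_0}f$. Let $F=\{x_j=\alpha_j\text{ for all }j\in U\setminus V\}$, which contains $O'$, and put $q=E_V\1_F$. By \eqref{mixing} and \eqref{positive}, $q$ is uniformly within $C\delta$ of a constant, and $q\ge\beta$. Since $f$ depends only on $x_V$, Bayes' formula gives
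\[
E_Uf=\frac{E_{U_0}[\1_Ff]}{E_{U_0}[\1_F]}=\frac{E_{U_0}[qf]}{E_{U_0}[q]}\quad\text{a.e.\ on }F.
\]
Hence $|E_Uf-E_{U_0}f|\le C\delta\,E_{U_0}|f|$ a.e.\ on $F$, and
\begin{equation}\label{replace}
\|\1_{O'}(\Delta_Uf-\Delta_{U\cap V}f)\|\le C\delta\|f\| .
\end{equation}

Fix $i\in V\setminus S$. Almost everywhere on $O'$,
\[
(\Phi_i-\Phi_i^{\CE})f=-\sum_{U:\ U\cap(V\setminus S)=\varnothing}w(U)\,\Delta_Uf .
\]
The left side has norm at most $\delta\|f\|$. On the right, use \eqref{replace} to replace each $\Delta_U$ by $\Delta_{U\cap V}$. The terms with $U\cap V\subsetneq S$ have norm at most $C\delta\|f\|$, by the induction hypothesis for $(V,U\cap V)$. The remaining terms are multiples of $\Delta_Sf$, with total weight at least $w(S)>0$. We conclude that $\|\1_{O'}\Delta_Sf\|\le C\delta\|f\|$.

Finally, $\Delta_Sf$ depends only on $x_S$, and $E_S\1_{O'}\ge\beta$ by \eqref{positive}. Thus $\beta\|\Delta_Sf\|^2\le\|\1_{O'}\Delta_Sf\|^2$, which proves \eqref{claim}. The induction has at most $2n$ steps, so the final constant depends only on $n$.
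\end{proof}

\subsection{Proof of Corollary \ref{cor:groups} (effect of grouping)}\label{app:groups}

\begin{proof}
For $(i)$, encode each $X_{G_j}$ as one real predictor through a Borel isomorphism $\R^{G_j}\to\R$, and apply Theorems \ref{thm:positive} and \ref{thm:distance} with $m$ players. Part $(ii)$ is Theorem \ref{thm:positive}$(ii)$ for the Owen weights.

For $(iii)$, only one direction needs proof. Suppose $\Phi_G$ is bounded. Let $f\ge0$ and $U\supseteq G$, and consider the game \eqref{game} with $S=G$. All marginal contributions of members of $G$ are non-negative. If $x_i\ne y_i$ for some $i\in G$, then $u(U)-u(U\setminus\{i\})=f(x_U,y_{-U})$. With $w_*$ the smallest Shapley weight, we get
\[
\Phi_G^{[G]}f(x)\ge w_*\int f(x_U,y_{-U})\,\1_{\{y_G\ne x_G\}}\,P(dy)=w_*\,\PP(X_G\ne x_G)\,T_Uf(x),
\]
where the equality uses the independence of $X_G$ and $X_{-U}$. Since $X_G$ is non-constant, $\inf_x\PP(X_G\ne x_G)>0$. By Lemma \ref{lem:pinch}, $T_U$ is bounded for every $U\supseteq G$.

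By efficiency, $\Phi_{-G}=I-T_\varnothing-\Phi_G$ is bounded too, so the same holds for every $U\supseteq-G$. For arbitrary $U$, independence gives $T_U=T_{U\cup G}\,T_{U\cup(-G)}$. Hence all the $T_U$ are bounded, and so is $\Phi$.
\end{proof}

\end{document}
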